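# Minimax Accuracy of Sensorless Control for an AC-DC Converter with Unknown Load and Source Voltage Waveform

Claude

*Autonomous unpublished manuscript*

*Abstract*— The best worst-case accuracy of power factor compensation from a noisy output voltage alone is determined, up to constant factors, for the averaged full-bridge boost converter with source resistance. The line frequency is known, and unity power factor is assumed strictly feasible. The resistive load, the amplitude and phase of the source, and its harmonic content are unknown, the last within a small Sobolev ball of order $s>3/2$. For arbitrary noise of RMS value at most $\varepsilon$, the optimal long-run RMS current error is of order $\varepsilon^\alpha$. The exponent is $2s/(4s+1)$ for $s\le5/2$ and $3s/(5s+3)$ for $5/2<s<3$. For $s\ge3$ it is $s/(s+3)$ if the circuit constants are known, and $1/2$ if the inductance is uncertain. An adaptive controller attains these rates, and no deterministic causal controller improves them. Moreover, if the inductance is uncertain or $s\le5/2$, every controller that converges exactly without noise suffers a fixed error under arbitrarily small noise.

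## I. INTRODUCTION

With a source resistance $r>0$, the average behavior of the single-phase full-bridge boost converter obeys

$$L\frac{di}{dt}=-ri-uv+e(t),\tag{1}$$

$$C\frac{dv}{dt}=ui-Gv+\lambda,\qquad v\ge0,\quad\lambda\ge0,\quad\lambda v=0.\tag{2}$$

Here $i$ is the input current, $v$ the output voltage, $G$ the load conductance, $e$ the periodic source voltage and $u\in[-1,1]$ the control. The current $\lambda$ flows through the bridge diodes when the capacitor is empty, and vanishes in normal operation. Power factor compensation (PFC) asks for a current proportional to $e$ and an output voltage with a prescribed RMS value $V_d$.

Tavan and Sabahi [1] proposed an estimator that recovers the current, the load and the source amplitude from $v$ alone. It needs $L$, $C$ and a sinusoidal source of known phase. The phase is estimated for a known load in [2], see also [3]. Closed-loop stability for an unknown load and a known source is studied in [4]. These designs aim to reproduce full-information controllers such as those of [5]. Practical schemes with a single measurement [6], or without current sensing under a distorted source [7], also exist. We are not aware of any result that says how much power quality must be given up when the input sensors are removed.

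The main contribution of this paper is such a result, for a source with infinitely many unknown harmonics. The limit is set by the zero crossings of $u$, where the capacitor is disconnected from the input. Informally, a source error of frequency $n$ at distance $w$ from a crossing reaches the sensor with gain $w/n^2$. The controller can also inject a probing current of size $D$ and observe the power that it exchanges with the source. Shared among $M$ time slots, this second channel has gain $D/\sqrt M$, but it distorts the current. The competition between the two channels produces a threshold at $s=3$. Below it, probing is necessary for the optimal rate and knowing the circuit does not improve that rate. Above it, a known circuit needs no probing and permits a strictly better rate.

Several ingredients come from earlier work. The incremental energy function is that of [8]. The conflict between probing and regulation is the subject of dual control [9], with sharp results for linear systems in [10], [11]. Inverse problems with a fixed vanishing multiplier are studied in [12], whereas here the multiplier is the control. Cancelling a periodic source by differencing is used for impedance estimation in [13]. The cyclic search of Section IV goes back to switching control [14], and the use of two indistinguishable plants is standard in optimal recovery [15].

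## II. PROBLEM STATEMENT

### A. Plants and steady state

The line period is known and is taken as the unit of time. Measuring current by $i/C$ replaces $(L,r,G,C)$ by $(LC,rC,G/C,1)$ and preserves the power factor. We therefore set $C=1$, which also covers an unknown capacitance. Periodic means 1-periodic. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$, and $\|h\|_{H^s}^2=\sum_k(1+k^2)^s|h_k|^2$ in terms of Fourier coefficients.

A plant is $\theta=(L,r,G,e)$ with

$$e(t)=E\sin(2\pi t+\rho)+h(t),\qquad\|h\|_{H^s}\le b,\tag{3}$$

where $s>3/2$, $b>0$ and $\rho$ is arbitrary. Each of $L,r,G,E$ ranges over a given compact interval in $(0,\infty)$, possibly a point. The set $\Theta$ of these plants is compact for the metric

$$d(\theta,\hat\theta)=|\hat L-L|+|\hat r-r|+|\hat G-G|+\|\hat e-e\|.$$

It is called *calibrated* if the intervals of $L$ and $r$ are points, and *uncalibrated* if the interval of $L$ is not a point.

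The desired current is $i^*=ge$, where $g$ is the smaller root of the power balance $(g-rg^2)\|e\|^2=GV_d^2$. The desired periodic voltage $v^*>0$ and control $u^*$ are then determined by

$$q:=e-ri^*-L\frac{di^*}{dt},\qquad\frac12\frac{d(v^*)^2}{dt}+G(v^*)^2=qi^*,\qquad u^*=\frac q{v^*}.\tag{4}$$

In particular $\|v^*\|=V_d$.

*Assumption 1:* Every plant with $h=0$ satisfies $\|e\|^2>4rGV_d^2$ and $(v^*)^2>q^2$ at all times.

For $h=0$, $q$ is a sinusoid with amplitude bounded below. Also, $H^s$ embeds compactly in $C^1$, and in $C^2$ if $s>5/2$. Hence there is $b_0>0$ such that, for $b\le b_0$, the following hold on $\Theta$ with some $\kappa>0$.

- **(P1)** $v^*\ge3\kappa$ and $|u^*|\le1-\kappa$. The functions $i^*,v^*$ are bounded in $C^1$, and $\theta\mapsto u^*_\theta$ is continuous in the supremum norm.
- **(P2)** $\max(|u^*(0)|,|u^*(1/4)|)\ge\kappa$.
- **(P3)** If $s>5/2$, the functions $u^*$ form a compact set in $C^1$. Each has two zeros per period, at least $1/4$ apart, and $|u^*(t)|\ge\kappa\operatorname{dist}(t,Z)$, where $Z$ is its zero set.

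Assumption 1 and $b\le b_0$ are in force throughout.

*Remark 1:* For $s\le3/2$ the ball (3) contains sources with unbounded derivative, for which $u^*$ is not admissible whatever is measured. Thus $s>3/2$ is the whole range in which the target is feasible on all of $\Theta$.

### B. Main results

A *controller* is a deterministic causal map from the measurement $y=v+\nu$ to a measurable $u$ with $|u|\le1$, for which the closed loop has a solution. Switching signals are allowed. For an integer $T$, let $\|\cdot\|_T$ denote the RMS value on $[0,T]$.

An *experiment of level $\varepsilon$* is a closed-loop solution on $[0,T]$ for some $\theta\in\Theta$ and some noise with $\|\nu\|_T\le\varepsilon$. Its initial state lies in a fixed, arbitrarily large bounded set containing all target states. The power factor PF is the cosine of the angle between $i$ and $e$ in $L^2(0,T)$. The current error $J:=\|i-i^*\|_T$ satisfies

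$$J^2=(\|i\|_T-\|i^*\|)^2+2\|i\|_T\|i^*\|(1-\mathrm{PF}).\tag{5}$$

Let $\mathcal R(\varepsilon,T)$ be the infimum over controllers of the supremum of $J$ over experiments of level $\varepsilon$. Constants $c>0$ and those implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Theta$, $V_d$ and the set of initial states.

**Theorem 1:** *Let Assumption 1 hold, let $0<b\le b_0$, and let $\Theta$ be calibrated or uncalibrated. Define $\alpha$ by the table below.*

| | calibrated | uncalibrated |
|---|---|---|
| $3/2<s\le5/2$ | $2s/(4s+1)$ | $2s/(4s+1)$ |
| $5/2<s<3$ | $3s/(5s+3)$ | $3s/(5s+3)$ |
| $s\ge3$ | $s/(s+3)$ | $1/2$ |

*For all sufficiently small $\varepsilon$ and all $T\ge\varepsilon^{-2}$,*

$$\mathcal R(\varepsilon,T)\asymp\varepsilon^\alpha.$$

*More precisely:*

1. *A controller independent of $T$ gives $J+\|v-v^*\|_T\lesssim\varepsilon^\alpha$ and $1-\mathrm{PF}\lesssim\varepsilon^{2\alpha}$ in every experiment of level $\varepsilon$.*
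2. *For each $K\ge1$ there are $c_K,\varepsilon_K>0$ with the following property for $\varepsilon\le\varepsilon_K$. A controller with $J\le K\varepsilon^\alpha$ in all noise-free experiments has $1-\mathrm{PF}\ge c_K\varepsilon^{2\alpha}$ and $J\ge c_K\varepsilon^\alpha$ in some experiment of level $\varepsilon$.*

Adaptive designs usually aim at zero error in the absence of noise. For a controller defined on $[0,\infty)$, let $\mathcal E(\varepsilon)$ be the upper limit, as $T\to\infty$, of its worst $J$ at level $\varepsilon$. Call the controller *exact* if $\mathcal E(0)=0$.

**Theorem 2:** *Let Assumption 1 hold and let $0<b\le b_0$.*

1. *If $\Theta$ is calibrated and $s>5/2$, some exact controller has $\mathcal E(\varepsilon)\lesssim\varepsilon^{s/(s+3)}$ for all small $\varepsilon$. Every exact controller has $\mathcal E(\varepsilon)\gtrsim\varepsilon^{s/(s+3)}$ for all small $\varepsilon$.*
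2. *If $\Theta$ is uncalibrated or $s\le5/2$, every exact controller has $\mathcal E(\varepsilon)\ge c$ for every $\varepsilon>0$.*

Among the cases of Theorem 1, exactness is therefore compatible with the optimal noise rate if and only if $\Theta$ is calibrated and $s\ge3$.

### C. Incremental properties

For a given input, (1), (2) has a unique solution $x=\operatorname{col}(i,v)$. This follows by Picard iteration, since reflection at $v=0$ is Lipschitz in the supremum norm. Moreover $\lambda\le|i|$ almost everywhere. Put

$$Q=\begin{bmatrix}L&0\\0&1\end{bmatrix},\qquad\mathcal A(u)=\begin{bmatrix}-r&-u\\u&-G\end{bmatrix}.$$

**Lemma 1:** *Let $|u|\le1$, and let absolutely continuous $z$ and $F_1$ satisfy*

$$Q\dot z=\mathcal A(u)z+\dot F_1+F_0+\operatorname{col}(0,\mu),$$

*where $\mu z_2\le0$, and $|\mu|\lesssim|z|$ wherever $F_1\ne0$. Then*

$$\int_0^T|z|^2\lesssim|Qz(0)-F_1(0)|^2+\int_0^T(|F_0|^2+|F_1|^2).$$

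*If all signals are periodic, $\|z\|\lesssim\|F_0\|+\|F_1\|$.*

*Proof:* Let $\tilde z=z-Q^{-1}F_1$. The symmetric part of $\mathcal A(u)$ is $-\operatorname{diag}(r,G)$, and $\mu\tilde z_2\lesssim|z||F_1|$. By Young's inequality,

$$\frac d{dt}\tilde z^\top Q\tilde z+c|\tilde z|^2\lesssim|F_0|^2+|F_1|^2.\tag{6}$$

Integration gives both claims. ∎

Two solutions of (1), (2) always satisfy $(\lambda_2-\lambda_1)(v_2-v_1)\le0$. Hence (6) with $F_1=0$ shows that all solutions are uniformly bounded, and thus uniformly Lipschitz. It also shows that each periodic input has a unique periodic response $x[\theta,u]$, which attracts all solutions at a uniform exponential rate, and that

$$\|x[\hat\theta,\hat u]-x[\theta,u]\|_\infty\lesssim d(\hat\theta,\theta)+\|\hat u-u\|.\tag{7}$$

For every input, $S=v^2+Li^2$ obeys the energy balance

$$\tfrac12\dot S+GS=ei+(GL-r)i^2.\tag{8}$$

**Lemma 2:** *(i) If $u-u^*_\theta=\dot F_1+F_0$ with $F_1$ absolutely continuous and $|F_1(0)|\lesssim1$, then plant $\theta$ satisfies*

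$$\int_0^T|x-x^*|^2\lesssim1+\int_0^T(F_0^2+F_1^2).$$

*(ii) For $\bar\theta\in\Theta$, the difference $u^*_{\bar\theta}-u^*_\theta$ has this form with periodic $F_0,F_1$ and $\|F_0\|+\|F_1\|\lesssim d(\bar\theta,\theta)$.*

*Proof:* (i) The error $z=x-x^*$ is forced by $(u-u^*)\beta$, where $\beta=\operatorname{col}(-v^*,i^*)$. Write this as $\frac d{dt}(F_1\beta)+F_0\beta-F_1\dot\beta$. If $\lambda>0$, then $z_2\le-3\kappa$. So Lemma 1 applies with $\mu=\lambda$.

(ii) Let bars denote the targets of $\bar\theta$. The map $\theta\mapsto i^*$ is Lipschitz into $L^2$, and by (8) so is $\theta\mapsto v^*$. We have

$$u^*_{\bar\theta}-u^*_\theta=\frac{\bar q-q}{\bar v}+q\Big(\frac1{\bar v}-\frac1{v^*}\Big).$$

Take $F_1=-(\bar L\bar i-Li^*)/\bar v$. By (4) and (P1), $F_1$ and all remaining terms are $O(d)$ in $L^2$. ∎

## III. ESTIMATOR DESIGN

### A. Design procedure

Three designs are used. In Sections III and IV, $\alpha$ is the exponent of the design at hand and $\varepsilon$ is small. Put $D=\varepsilon^\alpha$ and $\Gamma=D/\varepsilon$, and choose a power of two $n\asymp D^{-1/s}$.

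| design | range | $\alpha$ | width $w$ | probes $M$ |
|---|---|---|---|---|
| I | calibrated, $s>5/2$ | $s/(s+3)$ | $1/n$ | none |
| II | $5/2<s\le3$ | $3s/(5s+3)$ | $n^{1-2s/3}$ | $\asymp nw$ |
| III | $3/2<s\le5/2$ | $2s/(4s+1)$ | not used | $n$ |

Theorem 1 uses design I in the calibrated case with $s\ge3$. In the uncalibrated case with $s>3$ it uses design II with $s$ replaced by 3. Direct substitution gives

$$\Gamma\asymp n^2/w\ \text{ in I, II},\qquad\Gamma\asymp\sqrt M/D\ \text{ in II, III}.\tag{9}$$

Let $\varphi_1,\dots,\varphi_n$ be periodized Daubechies scaling functions at scale $1/n$, of a fixed and sufficiently high order [16]. They are orthonormal and $C^2$, with $|\varphi_k^{(j)}|\lesssim n^{j+1/2}$ for $j\le2$. Their supports lie in arcs $S_k$ of length $\lesssim1/n$ with bounded overlap. The orthogonal projection $\Pi$ onto their span satisfies

$$\|h-\Pi h\|\lesssim n^{-s}\|h\|_{H^s}.\tag{10}$$

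Given a current estimate $\bar\theta\in\Theta$, put $\bar u=u^*_{\bar\theta}$ and let $Z$ be its zero set. Define an index set $\mathcal K$ as follows. In design I it consists of the $k$ with $\operatorname{dist}(S_k,Z)<w$. In design II this set is enlarged to a fixed size $M\asymp nw$. In design III it contains all indices. With $\sigma$ the periodic indicator of $[0,1/4)$, let

$$u_0=\bar u,\qquad u_\sigma=(1-D\sigma)\bar u,\qquad u_k=\bar u+D\dot\varphi_k\quad(k\in\mathcal K).\tag{11}$$

The *input list* of design I is $u_0$ alone. In designs II and III it contains $u_0$ and $u_\sigma$, each $M$ times, and each $u_k$ once. All these inputs are admissible, because they differ from $\bar u$ by $O(Dn^{3/2})$ and $s>3/2$.

The estimator will fit the periodic responses to this list by least squares. For two plants put

$$\eta_j=\|v[\hat\theta,u_j]-v[\theta,u_j]\|,$$

and let $\eta^2$ be the average of $\eta_j^2$ over the list.

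### B. Stability analysis

**Proposition 1:** *Let $\theta,\hat\theta,\bar\theta\in\Theta$. If $\min_tv[\hat\theta,\bar u](t)\ge2\kappa$, then*

$$d(\hat\theta,\theta)\lesssim D+\Gamma\eta.$$

*Proof:* We may assume $\Gamma\eta\le1$, so $\eta_0\lesssim\eta$ is small. The responses are uniformly Lipschitz, so $v[\theta,\bar u]$ is uniformly close to $v[\hat\theta,\bar u]$. By (7), both plants then have voltage at least $\kappa$ for every input in the list, and the diodes do not conduct.

Let hats mark the responses of $\hat\theta$, and let $\delta$ mean the value for $\hat\theta$ minus that for $\theta$. Put $p=|\delta L|+|\delta r|+|\delta G|$. Let $f$ be the periodic solution of $L\dot f+rf=\delta e$, so that $\|f\|_{H^{s+1}}\lesssim1$. For each input $u_j$ we have $\delta i_j=f+\xi_j$, where

$$L\dot\xi_j+r\xi_j=-u_j\delta v_j-\delta L\frac{d\hat i_j}{dt}-\delta r\,\hat i_j,\tag{12}$$

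$$u_j(f+\xi_j)=\delta\dot v_j+G\delta v_j+\delta G\,\hat v_j.\tag{13}$$

In particular $\|\xi_j\|_{H^1}\lesssim\eta_j+|\delta L|+|\delta r|$.

Test (13) for $j=0$ against $\psi=v^*_{\bar\theta}i^*_{\bar\theta}$. This function is bounded in $C^1$, and $\langle\bar u,\psi\rangle=\bar GV_d^2$. We get $|\langle\bar u\psi,f\rangle|\lesssim\eta+p$, and hence $\|f\|\lesssim\|\dot f\|+\eta+p$. In view of (10), it suffices to prove

$$p+\|\Pi\dot f\|\lesssim D+\Gamma\eta.\tag{14}$$

*Step 1: circuit constants in designs II and III.* We claim that

$$p\lesssim\eta/D.\tag{15}$$

By (7), $W=(\hat i_\sigma-\hat i_0)/D$ and $Y=(\hat v_\sigma-\hat v_0)/D$ are bounded. They satisfy

$$\hat L\dot W+\hat rW=-\bar uY+\sigma\bar u\hat v_\sigma,\qquad\dot Y+\hat GY=\bar uW-\sigma\bar u\hat i_\sigma,\tag{16}$$

so they are uniformly Lipschitz. Let $X$ be the periodic solution of

$$L\dot X+rX=-\delta L\,\dot W-\delta r\,W.$$

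Then $\|X\|_{H^1}\lesssim p$, and (12) gives $\|\xi_\sigma-\xi_0-DX\|\lesssim\eta$. Divide (13) for $u_\sigma$ by $1-D\sigma$ and subtract (13) for $u_0$. The unknown waveform $f$ cancels. For every smooth periodic $\psi$ vanishing near $0$ and $1/4$,

$$\Big|\Big\langle\bar uX-\delta G\Big(Y+\frac{\sigma\hat v_\sigma}{1-D\sigma}\Big),\psi\Big\rangle\Big|\lesssim\frac\eta D\|\psi\|_{H^1}.$$

If (15) fails, there is a sequence of such data, with $D\le1/2$, along which $\eta/(Dp)\to0$. Pass to a subsequence on which $D$ and the plants converge, and $(\delta L,\delta r,\delta G)/p\to(a_1,a_2,a_3)\ne0$. We may also assume that $\bar u,\hat v_\sigma,W,Y$ and $X/p$ converge uniformly. Keep the same names for the limits, and call the last one $X_0$. Away from $0$ and $1/4$,

$$\bar uX_0=a_3\Big(Y+\frac{\sigma\hat v_\sigma}{1-D\sigma}\Big).$$

The left side is continuous, while the bracket jumps because $\hat v_\sigma\ge\kappa$. So $a_3=0$. By (P2), $\bar u\ne0$ near some $t_0\in\{0,1/4\}$. There $X_0=0$, and therefore $a_1\dot W+a_2W=0$. By (16), $\dot W$ jumps at $t_0$ while $W$ is continuous. This forces $a_1=0$ and then $a_2=0$, a contradiction.

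*Step 2: probes in designs II and III.* Integrate (13) over a period for $u_k$ and for $u_0$, and subtract:

$$D\langle\dot\varphi_k,f+\xi_k\rangle+\langle\bar u,\xi_k-\xi_0\rangle=G\langle1,\delta v_k-\delta v_0\rangle+\delta G\langle1,\hat v_k-\hat v_0\rangle.$$

Lemma 1 with $F_1=D\varphi_k\operatorname{col}(-\hat v_0,\hat i_0)$ gives $\|\hat x_k-\hat x_0\|\lesssim D$. Then (12) gives $\|\xi_k-\xi_0\|\lesssim\eta_k+\eta_0+pD$. Also $|\langle\dot\varphi_k,\xi_k\rangle|\le\|\dot\xi_k\|\lesssim\eta_k+p$. Hence

$$|\langle\dot f,\varphi_k\rangle|\lesssim(\eta_k+\eta_0)/D+p.$$

Summing squares and using (9) and (15), we obtain

$$\Big(\sum_{k\in\mathcal K}\langle\dot f,\varphi_k\rangle^2\Big)^{1/2}\lesssim D+\Gamma\eta.\tag{17}$$

This proves (14) in design III.

*Step 3: zero crossings.* We show that designs I and II satisfy both (17) and

$$w^{-3/2}|\delta G|\lesssim D+\Gamma\eta.\tag{18}$$

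Fix $t_0\in Z$.

In design II, let $I=(t_0-w,t_0+w)$. Only the $\varphi_k$ with $k\in\mathcal K$ are nonzero on $I$. So (10), (15) and (17) give $\|\frac d{dt}\delta i_0\|_{L^2(I)}\lesssim D+\Gamma\eta$. Since $\bar u$ changes sign at $t_0$, a convex combination of two bumps gives $\psi\ge0$, supported in $I$, with

$$\textstyle\int\psi=1,\qquad\int\bar u\psi=0,\qquad\|\psi\|_{H^1}\lesssim w^{-3/2}.$$

Testing (13) against $\psi$ yields

$$\delta G\langle\hat v_0,\psi\rangle=\langle\bar u\psi,\delta i_0-\delta i_0(t_0)\rangle+\langle\delta v_0,\dot\psi-G\psi\rangle.$$

As $|\bar u|\lesssim w$ on $I$, the right side is $O(w^{3/2}(D+\Gamma\eta)+w^{-3/2}\eta)$. Since $w\ge1/n$, we have $w^{-3}\lesssim\Gamma$, and (18) follows.

In design I, let $I=(t_0-\Lambda w,t_0+\Lambda w)$. The constant $\Lambda$ is chosen so that $I$ contains every $S_k$ within distance $w$ of $t_0$. On $I$ write $f=P+R$, where $P$ is a polynomial of degree at most $\lceil s\rceil$ and

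$$\|R\|_{L^2(I)}+w\|\dot R\|_{L^2(I)}\lesssim w^{s+1}.$$

To obtain this, split the Fourier series of $f$ at frequency $n$ and take the Taylor polynomial of the low-frequency part. Equation (13) becomes

$$(\bar u/w)(wP)-\delta G\,\hat v_0=\delta\dot v_0+G\delta v_0-\bar u(R+\xi_0).\tag{19}$$

Rescale by $t=t_0+w\tau$. Here $\|\xi_0\|_\infty\lesssim\eta$, because $\delta L=\delta r=0$. Thus the right side of (19) has norm $O(w^{-3/2}\eta+w^{s+3/2})$ in $H^{-1}(-\Lambda,\Lambda)$.

By (P3), $\bar u/w$ and $\hat v_0$ differ from $\dot{\bar u}(t_0)\tau$ and $\hat v_0(t_0)$ by a uniform $o(1)$ as $w\to0$. Both coefficients have modulus at least $\kappa$. The map $(P,a)\mapsto\tau P-a$ is injective on the finite-dimensional space of our polynomials and constants. For small $w$ it follows that

$$w\|P\|_{L^2(d\tau)}+|\delta G|\lesssim w^{-3/2}\eta+w^{s+3/2}.$$

Returning to the variable $t$,

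$$\|\dot f\|_{L^2(I)}+w^{-3/2}|\delta G|\lesssim w^s+w^{-3}\eta\asymp D+\Gamma\eta.$$

This gives (18). Applied at both zeros, it gives (17) by Bessel's inequality.

*Step 4: the rest of the period in designs I and II.* For $k\notin\mathcal K$, (P3) gives $|\bar u|\ge\kappa w$ on $S_k$. Test (13) against $\dot\varphi_k/\bar u$ and integrate by parts:

$$\Big|\Big\langle\frac d{dt}\delta i_0,\varphi_k\Big\rangle\Big|\lesssim\frac{n^2}w\|\delta v_0\|_{L^2(S_k)}+|\delta G|\,\big\|\operatorname{dist}(\cdot,Z)^{-2}\big\|_{L^2(S_k)}.$$

Sum the squares, using bounded overlap and Bessel's inequality for $\dot\xi_0$. This gives

$$\Big(\sum_{k\notin\mathcal K}\langle\dot f,\varphi_k\rangle^2\Big)^{1/2}\lesssim\frac{n^2}w\eta+w^{-3/2}|\delta G|+p.$$

Finally, $p\lesssim D+\Gamma\eta$ by (15) in design II and by (18) in design I. Together with (9), (17) and (18), this proves (14). ∎

## IV. ADAPTIVE OUTPUT FEEDBACK CONTROL

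### A. Control law

By (P1), (7) and the uniform Lipschitz bound, there is $\bar d>0$, independent of $\varepsilon$, such that

$$d(\bar\theta,\theta)\le\bar d\ \text{ and }\ \eta\le\bar d\quad\Longrightarrow\quad\min_tv[\hat\theta,\bar u](t)\ge2\kappa.\tag{20}$$

Fix a finite $\bar d$-net of $\Theta$ with $N_0$ elements, ordered cyclically. Put $N=\lceil(\ln\varepsilon)^2\rceil$. Starting from any $\bar\theta_1\in\Theta$, the controller performs the following steps in *epoch* $m$.

1. Form the input list of $\bar\theta_m$ and apply each entry for a block of $2N$ periods. During the first period of a block, interpolate linearly from the preceding block's input. Record $y$ during the last $N$ periods.
2. Choose $\hat\theta\in\Theta$ minimizing the integral of $(y-v[\hat\theta,u_j])^2$ over all recorded periods, where $u_j$ is the input of the block. A minimizer exists by (7) and compactness.
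3. If $\min_tv[\hat\theta,\bar u](t)\ge2\kappa$, *accept* the fit and put $\bar\theta_{m+1}=\hat\theta$. Otherwise *reject* it and let $\bar\theta_{m+1}$ be the next element of the net.

The epoch length $\ell$ is $2N$ in design I and $6MN$ otherwise.

### B. Closed-loop analysis

*Proof of Theorem 1, item 1:* Let $\nu_m$ be the RMS noise in epoch $m$, and put $d_m=d(\bar\theta_m,\theta)$. In the recorded periods, $v$ differs from the periodic response by $O(e^{-cN})\le\varepsilon$. So the true plant has RMS residual at most $\sqrt2\nu_m+\varepsilon$, and the minimizer has $\eta\lesssim\nu_m+\varepsilon$. If the fit is accepted, Proposition 1 gives

$$d_{m+1}\lesssim D+\Gamma\nu_m.\tag{21}$$

Call an epoch *quiet* if $\Gamma\nu_m\le c_1$. For a small constant $c_1$, a quiet epoch has $\eta\le\bar d$, and it has $d_{m+1}\le\bar d$ if it is accepted. By (20), once a fit is accepted in a run of consecutive quiet epochs, all later fits in that run are accepted.

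Such a run has at most $N_0$ rejections, since that many rejections visit the whole net. The number of epochs that are not quiet is at most $c_1^{-2}\Gamma^2\sum\nu_m^2$. As $d_m$ is bounded, (21) yields

$$\sum d_m^2\lesssim1+\sum(D^2+\Gamma^2\nu_m^2).\tag{22}$$

The left sum runs over the epochs begun before $T$, and the right sum over those completed by $T$.

Number the blocks by $j$, and let $u^j$ be the periodic input of block $j$. Then $u=\sum\chi_ju^j$ for a piecewise linear partition of unity with $|\dot\chi_j|\le1$. By (11) and Lemma 2(ii), a block in epoch $m$ has

$$u^j-u^*_\theta=\dot F_1^j+F_0^j,\qquad\|F_0^j\|+\|F_1^j\|\lesssim d_m+D.$$

Apply Lemma 2(i) with $F_1=\sum\chi_jF_1^j$ and $F_0=\sum(\chi_jF_0^j-\dot\chi_jF_1^j)$. By (22),

$$\|x-x^*\|_T^2\lesssim\frac\ell T+D^2+\Gamma^2\|\nu\|_T^2.\tag{23}$$

From (9) we have $\ell\lesssim\Gamma^2$. For $T\ge\varepsilon^{-2}$ and $\|\nu\|_T\le\varepsilon$, every term on the right is therefore $O(D^2)$. The bound on the power factor follows from (5). ∎

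*Proof of the upper bound in Theorem 2:* Use design I with $N=m+1$ in epoch $m$. This controller does not involve $\varepsilon$. Fix any small $\varepsilon$. From some epoch $m_0(\varepsilon)$ on, the transient in the recorded periods is below $\varepsilon$, and any $N_0+2$ consecutive epochs have lengths within a factor of two.

From that epoch on, (21) holds after each acceptance. Each rejected epoch is either not quiet, or lies within $N_0$ epochs after one that is not quiet or after $m_0$. Weighting (22) by the epoch lengths therefore gives (23), with $\ell/T$ replaced by a term that tends to zero as $T\to\infty$, uniformly over the experiments. Hence $\mathcal E(\varepsilon)\lesssim\varepsilon^{s/(s+3)}$. Since $\mathcal E(0)\le\mathcal E(\varepsilon)$ for every $\varepsilon$, the controller is exact. ∎

## V. PERFORMANCE LIMITS

The next result shows that a controller which distorts the current little also learns little.

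**Proposition 2:** *There are $a_0,D_0,n_0>0$ with the following property. Suppose a controller has $J\le D\le D_0$ in all noise-free experiments of length $T$. In each case below, some experiment of length $T$ has*

$$\|\nu\|_T\lesssim A\gamma,\qquad1-\mathrm{PF}\gtrsim A^2,\qquad J\gtrsim A.$$

- *(a) The integers $n\ge n_0$ and $1\le M\le n/4$ are arbitrary, $0<A\le a_0n^{-s}$, and $\gamma=Mn^{-3}+DM^{-1/2}$.*
- *(b) $s\le5/2$, $n\ge n_0$, $0<A\le a_0n^{-s}$, and $\gamma=Dn^{-1/2}$.*
- *(c) $\Theta$ is uncalibrated, $0<A\le a_0$, and $\gamma=D$.*

*Proof:* We construct two plants $\theta_1,\theta_2$. Starred quantities and $q$ belong to $\theta_1$. Run the controller on $\theta_1$ from $x^*(0)$ without noise. This produces $u$, $x_1$ and $\tilde i=i_1-i^*$, with $\|\tilde i\|_T\le D$.

Apply the same $u$ to $\theta_2$ from the same state, and let $\delta$ denote the value for $\theta_2$ minus that for $\theta_1$. With $\nu=-\delta v$ the controller receives the same measurement, so this is also a closed-loop experiment. We shall arrange that

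$$\angle(e_1,e_2)\gtrsim A,\qquad\|\delta v\|_T\lesssim A\gamma,\qquad\|\delta i\|_T\lesssim A(D_0+1/n_0).\tag{24}$$

For small $D_0$ and large $n_0$, the angle between the two currents is then at most half of that between the two sources. By the triangle inequality for angles, one experiment has $\angle(i,e)\gtrsim A$. Both $1-\mathrm{PF}\gtrsim A^2$ and $J\gtrsim A$ follow.

*Case (c).* Take $e_1$ sinusoidal and $L_1$ minimal. Put $L_2=L_1+A$ and $e_2=e_1+A\,di^*/dt$, and keep $r$ and $G$. For small $a_0$ this plant is in $\Theta$. The added voltage is orthogonal to $e_1$, so $\angle(e_1,e_2)\asymp A$.

The vector $z=\operatorname{col}(\delta i+A\tilde i/L_2,\ \delta v)$ starts at zero. With $Q$ formed from $L_2$, it satisfies

$$Q\dot z=\mathcal A(u)z+\frac{A\tilde i}{L_2}\operatorname{col}(r,-u)+\operatorname{col}(0,\delta\lambda).$$

Lemma 1 gives $\|z\|_T\lesssim AD$, and (24) follows.

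*Case (a).* Take $e_1$ sinusoidal, with its phase chosen so that $q(1/2)=0$. Let $w=M/n$, and fix a nonzero smooth $\chi$ supported in $(0,1)$. For signs $\varsigma_k=\pm1$, define on $[0,1]$, and extend periodically,

$$\Phi(t)=\frac A{n^3\sqrt w}\sum_{k=0}^{M-1}\varsigma_k\,\chi\big(n(t-\tfrac12)-k\big),\qquad f=\ddot\Phi,\qquad\delta e=L\dot f+rf.$$

The plants differ only by $\delta e$. For each fixed $j$ we have $\|\Phi^{(j)}\|\asymp An^{j-3}$. Hence $\|\delta e\|\asymp A$. By interpolation, $\|\delta e\|_{H^s}\lesssim An^s$, which is at most $b/2$ for small $a_0$. Integration by parts gives $|\langle\delta e,e_1\rangle|\lesssim A/n$. Thus $\theta_2\in\Theta$ and $\angle(e_1,e_2)\gtrsim A$.

The vector $z=\operatorname{col}(\delta i-f,\ \delta v)$ starts at zero and satisfies

$$Q\dot z=\mathcal A(u)z+\operatorname{col}(0,\ uf+\delta\lambda).\tag{25}$$

By (6), $|\delta v|\lesssim A$, so $|\delta v|<\kappa$ for small $a_0$. Call a period $[m,m+1]$ *good* if $v_1\ge2\kappa$ throughout it. The diodes of both plants are off in a good period.

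Equation (8) gives $\|v_1^2-(v^*)^2\|_T\lesssim D$. By (P1) and the Lipschitz bound, each bad period contributes at least $c$ to $\int(v_1^2-(v^*)^2)^2$. So there are $O(TD^2)$ bad periods. On these take $F_1=0$ and $F_0=uf$. Their total contribution to $\int F_0^2$ is $O(TD^2A^2/n^2)$.

On a good period put

$$U(t)=\int_m^tuf,\qquad V(t)=\int_m^tuv_1f.$$

Write $uf=\dot F_1+F_0$, with $F_0=U(m+1)$ and $F_1=U-(t-m)F_0$. Then $F_1$ vanishes at both ends. The function $U$ is constant on the last quarter of the period, and $1/v_1$ is Lipschitz. With norms taken over this period, an integration by parts therefore gives

$$\|F_0\|+\|F_1\|\lesssim\|U\|\lesssim\|V\|.$$

Now (1) and (4) give $uv_1=q-L\,d\tilde i/dt-r\tilde i$, however rapidly $u$ switches. Consequently

$$V(t)=\int_m^tqf-L\tilde if+\int_m^t\tilde i\,(L\dot f-rf).\tag{26}$$

The three terms are estimated separately.

- The first equals $q\dot\Phi-\dot q\Phi+\int_m^t\ddot q\,\Phi$. Since $|q|\lesssim w$ on the support of $\Phi$, its norm is $O(AMn^{-3})$.
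- The second has norm $O(A(nM)^{-1/2}\|\tilde i\|)$.
- The third has the form $\sum\varsigma_kc_k(t)$, with $|c_k(t)|\lesssim AM^{-1/2}\|\tilde i\|_{L^2(I_k)}$, where $I_k$ is the support of the $k$th bump in this period. Its square, averaged over all choices of signs, is $O(A^2M^{-1}\|\tilde i\|^2)$.

Neither $\tilde i$ nor the set of good periods depends on the signs. Summing over the periods, we find one choice of signs with $\|F_0\|_T+\|F_1\|_T\lesssim A\gamma$. Since $\delta\lambda=0$ wherever $F_1\ne0$, Lemma 1 applies to (25) and gives $\|z\|_T\lesssim A\gamma$. As $\|f\|\lesssim A/n$, this proves (24).

*Case (b).* We replace the base source by one whose $q$ vanishes on an interval. Let $e_0$ be the sinusoid of case (a), with gain $g$. Let $\tilde e$ solve

$$Lg\frac{d\tilde e}{dt}=(1-rg)\tilde e,\qquad\tilde e(1/2)=e_0(1/2).$$

Because $q(1/2)=0$, the difference $\tilde e-e_0$ vanishes to second order at $1/2$. Multiply it by a smooth cutoff at scale $\tau$ that equals one near $1/2$, and call the product $h_\tau$. Then $\|h_\tau\|_{H^j}\lesssim\tau^{5/2-j}$ for $j=0,2,3$. So $h_\tau$ is bounded in $H^{5/2}$ and tends weakly to zero there as $\tau\to0$.

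By Mazur's lemma, some finite convex combination $h$ of the $h_\tau$ has arbitrarily small $H^{5/2}$ norm. It still equals $\tilde e-e_0$ near $1/2$. Put

$$e_1=\frac{\|e_0\|}{\|e_0+h\|}(e_0+h),$$

with $h$ so small that $\|e_1-e_0\|_{H^s}\le b/2$. This source has the same gain $g$. Its $q$ vanishes on $[1/2,1/2+w_0]$ for some fixed $w_0\in(0,1/4]$.

Repeat case (a) with this base source and $M=\lfloor w_0n\rfloor$. The first term of (26) is now zero, which gives the stated $\gamma$. ∎

*Proof of Theorem 1, item 2:* Put $D=K\varepsilon^\alpha$ and $n=\lceil\varepsilon^{-\alpha/s}\rceil$. For a constant $a\le a_0$, apply Proposition 2 with the following choices.

| range | case | $A$ | $\gamma\lesssim$ |
|---|---|---|---|
| $s\le5/2$ | (b) | $an^{-s}$ | $Kn^{-s-1/2}$ |
| $5/2<s<3$ | (a), $M=\lceil n^{2-2s/3}\rceil$ | $an^{-s}$ | $Kn^{-1-2s/3}$ |
| $s\ge3$, calibrated | (a), $M=1$ | $an^{-s}$ | $Kn^{-3}$ |
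| $s\ge3$, uncalibrated | (c) | $a\sqrt\varepsilon$ | $K\sqrt\varepsilon$ |

In each row $A\asymp a\varepsilon^\alpha$ and $A\gamma\lesssim aK\varepsilon$. If $a$ is a small multiple of $1/K$, the noise has level $\varepsilon$, which proves item 2. Taking $K=1$ shows that every controller has $J\gtrsim\varepsilon^\alpha$ in some experiment of level $\varepsilon$. ∎

*Proof of the lower bounds in Theorem 2:* For an exact controller, Proposition 2 applies with $D=D(T)\to0$. For item 1 use case (a) with $M=1$, $n=\lceil\varepsilon^{-1/(s+3)}\rceil$ and $A=an^{-s}$. For large $T$ we have $\gamma\le2n^{-3}$, so the noise has level $\varepsilon$ if $a$ is a small constant.

For item 2 use case (b) or (c), with $n$ and $A$ fixed. Then $\gamma\to0$ as $T\to\infty$. The noise eventually falls below any given $\varepsilon$, while $J\gtrsim A$. ∎

*Remark 2:* The plants in cases (a) and (b) differ only in their harmonic content. Those bounds therefore persist when $L$, $r$ and $G$ are known. In case (c) both sources are pure sinusoids, so that obstruction does not come from distortion.

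## VI. CONCLUSION

The optimal order of the RMS current error in single-sensor PFC has been determined for every smoothness $s>3/2$ of a mildly distorted periodic source, with either a known circuit or an uncertain inductance. The cost of exact convergence has been determined as well. It is free for a known circuit with $s\ge3$, it lowers the exponent for a known circuit with $5/2<s<3$, and it destroys robustness when $s\le5/2$ or the inductance is uncertain.

The results concern worst-case noise, a known line frequency and a resistive load. The controller establishes the achievable rates, but it uses a nonconvex fit and does not enforce a prescribed current limit during transients. When $L$ is known, $r$ is uncertain and $s>3$, the proofs place the exponent between $1/2$ and $s/(s+3)$, and its value remains open.
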